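\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{romannum}{\begin{enumerate}[label={\upshape(\roman*)},leftmargin=2.2em,itemsep=1pt]}{\end{enumerate}}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\U}{\mathsf U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\uH}{\underline H}
\newcommand{\Tol}{\mathrm{Tol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\tfrac{d}{dt}}
\DeclareMathOperator{\dv}{div}

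\title{An Exact and Stable Convex Characterization of the\\
Hamilton--Jacobi--Bellman Equation\\ for Q-Learning in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Mathias, Meyn and Kalsi proposed a convex program for learning the Q-function of a deterministic,
finite-horizon control problem from filtered measurements. It rests on the assertion that every feasible
function dominates the Q-function. We correct this assertion and then make it quantitative.
\begin{romannum}
\item The smallest feasible function is identified. It does not depend on the input, so the assertion is false as stated.
\item One more convex constraint makes the Q-function the unique solution. The constraints involve only
training runs, and the value function need not be differentiable.
\item For control-affine models trained with a randomly switched input, a tolerance $\Tol$ in the constraints
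causes an $L_1$ error of order $\Tol^{1/3}$, up to a logarithm. This holds in every dimension, for approximations
that are merely bounded and measurable in the state, with no process noise and no assumption that the data cover an
optimal policy. Finite-sample and closed-loop bounds follow.
\item The exponent $1/3$ is optimal. If the filtered cost is measured with error $\zeta$, no estimator can
guarantee error $o(\zeta^{1/3})$, and the convex program attains this order up to a logarithm.
\end{romannum}
\end{abstract}

\section{Introduction}

Consider the state space model
\begin{equation}\label{e:dyn}
\ddt x_t=F(x_t,u_t,t),\qquad x_t\in\R^n,\quad u_t\in\U\subset\R^m,
\end{equation}
and the cost incurred between time $t$ and a fixed horizon $T$,
\begin{equation}\label{e:cost}
S_t:=\int_t^T c(x_s,u_s,s)\,ds+J_0(x_T).
\end{equation}
Its infimum subject to $x_t=x$ is the cost-to-go $J^\star(x,t)$. When $J^\star$ is smooth, the
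Hamilton--Jacobi--Bellman (HJB) equation says that
$Q^\star:=c+\nabla J^\star\cdot F+\partial_tJ^\star$ has minimum zero over $u$, and the minimizer is an optimal
feedback law. The problem is to recover $Q^\star$ from observed runs by convex optimization, without
knowing $F$ and without differentiating measurements.

Lu, Mathias, Meyn and Kalsi \cite{LMMK} fix $\sigma>0$ and work with the shifted Q-function
$H^\star:=-\sigma J^\star+Q^\star$. They show that it satisfies a model-free identity along every trajectory,
the \emph{Q-ODE}, and relax the integrated identity to an inequality $\cB^H\le0$ that is convex in the unknown
function $H$. Their main result \cite[Prop.~2.1]{LMMK} states that if $J^\star$ is $C^1$ and the inequality holds
on every trajectory, then $H\ge H^\star$. Minimizing an average of $H$ would then produce $H^\star$.

Their argument is valid at optimal inputs, but the conclusion fails at every other input. What the inequality
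misses is a simple property of $H^\star$: the discounted total cost, with running cost $c-H^\star$, is the same for
all runs that share an initial state. We show that adding this one condition gives an exact characterization.
Our main result determines how much is lost when both conditions hold only approximately, and only on average over
training runs.

\head{Contributions}
\begin{romannum}
\item Proposition~\ref{t:envelope} gives the sharp consequence of the inequality of \cite{LMMK}, namely $H\ge-\sigma J^\star$.
\item Theorem~\ref{t:exact} characterizes $H^\star$ as the unique solution of a model-free convex program. The model is a
general nonlinear one, and $J^\star$ is only locally Lipschitz.
\item Theorem~\ref{t:stable} is the main result. For control-affine models it bounds the $L_1$ distance to $H^\star$ of any
nearly feasible, nearly optimal $H$. The training input may take finitely many values, none of them optimal.
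Theorem~\ref{t:sample} treats finitely many runs, function approximation and measurement error, and
Proposition~\ref{t:policy} bounds the cost of the learned policy.
\item Proposition~\ref{t:sharp} shows that the exponents in Theorem~\ref{t:stable} are optimal, and that no other algorithm
has a better exponent with respect to measurement error. The effect of measurement noise was left open in \cite[Sec.~5]{LMMK}.
\end{romannum}

\head{Related Research}
Convex Q-learning originates in \cite{MM09}. The function $H^\star$, the filter, the Bellman error and its
relaxation by a tolerance are all taken from \cite{LMMK}; our comments on that paper refer to its arXiv version. In discrete time, feasible
functions do lie on one side of the Q-function \cite{LM23}, and recent work has concentrated on boundedness of the sampled
program \cite{LMMN22,MPSDL}. With a known model, the convex characterization of $J^\star$ by subsolutions is classical
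\cite{Vinter}; see \cite{BKB} for a penalized version for control-affine problems.

Other approaches to continuous time learn a rescaled advantage \cite{Baird,TBO} or restrict the input to be Lipschitz \cite{KSY}.
For entropy-regularized diffusions, Jia and Zhou \cite{JZ} characterize the optimal value and $q$-function by a martingale
condition together with a nonlinear normalization, and \cite{ABCP} removes smoothness of the value function under
ellipticity. The closest quantitative results we know are the error bounds of Mou \cite{Mou}, Zhu \cite{Zhu} and Yao et al.\ \cite{YZYZ}.
They allow observations in discrete time, which we do not, but each requires an elliptic diffusion and so excludes \eqref{e:dyn}.

Two ideas used below come from elsewhere. That the return minus the accumulated advantage should not fluctuate is the basis
of direct advantage estimation \cite{DAE,PS}, which evaluates a given policy in discrete time, and is familiar from pathwise
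duality \cite{Rogers}. That semiconcavity limits compression of the optimal flow underlies the $L_1$ stability theory of Lin and Tadmor
\cite{LT} (see also \cite{CGM}) and the theory of first order mean field games \cite{Card}. The stability theory compares
semiconcave approximate solutions of a known equation. Here the approximation has no regularity, and its residual is seen only
through integrals along runs. For performance of feedback laws built from an approximate value function and a known model, see \cite{JP,KV}.

\head{Organization}
Section~\ref{s:HJB} contains the exact characterization, and Section~\ref{s:algo} the error bounds.
Lower bounds are obtained from an example in Section~\ref{s:example}, and Section~\ref{s:conc} lists what remains open.
Proofs are in the Appendix.

\section{HJB Representations}\label{s:HJB}

A \emph{trajectory} on $[t,T]$ is a bounded measurable input with values in the closed set $\U$, together with a solution of
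\eqref{e:dyn}. Along a trajectory we write $f_s$ for $f(x_s,u_s,s)$.

\head{Assumption A1:}
$F$, $c$ and $J_0$ are continuous, and $c$ and $J_0$ are bounded below. $F$ is locally Lipschitz in $x$, locally uniformly in $(u,t)$.
The function $J^\star$ is finite and locally Lipschitz on $\R^n\times[0,T]$.
\smallskip

Since $J^\star$ may not be differentiable, for $t<T$ we define
\[
Q^\star(x,u,t):=c(x,u,t)+\liminf_{k\to\infty}k\bigl[J^\star\bigl(x+k^{-1}F(x,u,t),\,t+k^{-1}\bigr)-J^\star(x,t)\bigr],
\]
with $k$ an integer. We set $Q^\star=0$ at $t=T$, and $H^\star:=-\sigma J^\star+Q^\star$. These functions are Borel and locally bounded.
The principle of optimality gives $Q^\star\ge0$. Along any trajectory, the Lipschitz property gives
\begin{equation}\label{e:chain}
Q^\star_t=c_t+\ddt J^\star(x_t,t)\qquad\text{for a.e.\ }t.
\end{equation}

\head{The Q-ODE inequality}
For a Borel function $H$ put $\uH(x,t):=\inf_{u\in\U}H(x,u,t)$, and introduce the filtered signals
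\begin{equation}\label{e:filters}
\begin{gathered}
\cC_t:=e^{-\sigma(T-t)}J_0(x_T)+\int_t^Te^{-\sigma(s-t)}c_s\,ds,\qquad
\cH_t:=\int_t^Te^{-\sigma(s-t)}H_s\,ds,\\
G^H_t:=\cC_t-\cH_t .
\end{gathered}
\end{equation}
The last of these is the solution of
\begin{equation}\label{e:G}
\ddt G^H_t=\sigma G^H_t+H_t-c_t,\qquad G^H_T=J_0(x_T).
\end{equation}
Comparison with \eqref{e:chain} yields the integrated Q-ODE,
\begin{equation}\label{e:QODE}
G^{H^\star}_t=J^\star(x_t,t).
\end{equation}
The Bellman error of \cite{LMMK}, written in forward time, is
\begin{equation}\label{e:B}
\cB^H_t:=-\uH(x_t,t)-\sigma G^H_t .
\end{equation}

\begin{proposition}\label{t:envelope}
Suppose that A1 holds, and let $H$ be Borel and locally bounded.
\begin{romannum}
\item If $\cB^H_t\le0$ for every $t$ and every trajectory on $[t,T]$, then $H\ge-\sigma J^\star$.
\item If $-\sigma J^\star\le H\le H^\star$, then $\cB^H_t\le0$ for every $t$ and every trajectory.
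\end{romannum}
\end{proposition}

The smallest feasible function is thus $-\sigma J^\star$, for which every input is greedy. For a concrete counterexample to
\cite[Prop.~2.1]{LMMK}, take $F=u$, $c=\frac12u^2$ and $J_0=0$. Then $H^\star=\frac12u^2$, while $H=0$ is feasible. The gap is in the last
step of the proof given there, which needs an optimal trajectory through every triple $(x,u,t)$.

\head{An exact program}
A \emph{training run} is a random trajectory on $[0,T]$ with right-continuous input and $\E S_0<\infty$. Let $\cF_t$ be its
history up to time $t$. A \emph{pair} consists of two training runs that have the same initial state and are conditionally independent
given this state. Signals from the second run carry a tilde. Define
\begin{gather}
\|H\|:=\E\int_0^T|H_t|\,dt,\qquad
\langle\mu,H\rangle:=\E\int_0^T\cH_t\,dt=\E\int_0^T\frac{1-e^{-\sigma t}}{\sigma}H_t\,dt,\notag\\
\cE(H):=\E\int_0^T[\cB^H_t]_+\,dt+\E\bigl|G^H_0-\widetilde G^H_0\bigr|.\label{e:E}
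\end{gather}
The first term of $\cE$ is the relaxed constraint of \cite{LMMK}, and the second is the new one. Both are convex in $H$, and neither
involves $F$ or a derivative. By \eqref{e:QODE}, the optimality gap is
\begin{equation}\label{e:gap}
\Gamma(H):=\langle\mu,H\rangle-\langle\mu,H^\star\rangle=\E\int_0^T\bigl[J^\star(x_t,t)-G^H_t\bigr]dt .
\end{equation}

\head{Condition E:}
For each $t<T$ and $\eps>0$, we have $\Prob\{S_t<J^\star(x_t,t)+\eps\mid\cF_t\}>0$ almost surely.
\smallskip

This can be arranged without knowing the model. A \emph{switched input} is independent of $x_0$, is drawn from a distribution $\pi$
at time $0$, and is drawn afresh from $\pi$ at the epochs of a Poisson process of rate $\lambda>0$. A training run with a switched input satisfies
Condition~E if $\pi$ has support $\U$. Indeed, with positive conditional probability the future input stays in a compact set and
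is as close as we like in $L_1$ to an $\eps/2$-optimal input, and the cost is continuous under such perturbations.

\begin{theorem}\label{t:exact}
Suppose that A1 and Condition~E hold. Then $\|H^\star\|<\infty$ and $\cE(H^\star)=0$. Any Borel function $H$ with $\|H\|<\infty$ and $\cE(H)=0$ satisfies, almost surely,
\begin{equation}\label{e:filtered}
\cH_t\ge\cH^\star_t,\qquad0\le t\le T.
\end{equation}
Moreover, $H^\star$ solves the convex program
\[
\min\ \langle\mu,H\rangle\quad\text{s.t.}\quad\cE(H)=0,
\]
and every solution satisfies $\|H-H^\star\|=0$.
\end{theorem}

The inequality asserted in \cite{LMMK} is therefore recovered in filtered form. The filter cannot be removed from \eqref{e:filtered}.
For $F=u$, $c=\frac12(x^2+u^2)$ and $J_0=0$, the function $H=c$ has $G^H=0$ and $\cE(H)=0$, yet $H-H^\star$ is a non-constant affine
function of $u$ whenever $x\neq0$ and $t<T$.

The experiments in \cite{LMMK} use the model to build $H$ from a candidate cost-to-go $J$ with terminal value $J_0$. When that model is exact,
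$G^H_t=J(x_t,t)$, so the new constraint holds automatically. This is why those experiments do not conflict with Proposition~\ref{t:envelope}.

\section{Q-learning Algorithms}\label{s:algo}

An algorithm can only enforce the constraint up to a tolerance, which leads to the program
\begin{equation}\label{e:relaxed}
\min\ \langle\mu,H\rangle\quad\text{s.t.}\quad\cE(H)\le\Tol .
\end{equation}
The proof of Theorem~\ref{t:exact} is of little use here. It relies on runs that are nearly optimal by chance, and these may be so rare that
$\cE$ hardly sees them. The results of this section do not use Condition~E.

\subsection{Exploration and Error Bounds}

\head{Assumption A2:}
$\U=\R^m$, and
\[
F(x,u,t)=a(x,t)+B(x,t)u,\qquad c(x,u,t)=q(x,t)+\tfrac12|u|^2 .
\]
The functions $a,B,q,J_0$ are $C^2$ and are bounded by $K$, as are their derivatives of order at most two.
The initial state has a density $p$ for which $\log p$ is $K$-Lipschitz. The training input is switched, and $\pi$ has mean zero, identity covariance,
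and support in $\{|u|\le K\}$.
\smallskip

There is no rank or controllability condition on $B$, and $\pi$ may be uniform on $\{-1,1\}^m$. Assumption A2 implies A1, but it does not
imply that $J^\star$ is $C^1$: take $F=u$, $q=0$, $J_0=\cos x$ and $T>1$.

Let $\cQ_M$ be the convex set of functions
\begin{equation}\label{e:class}
H(x,u,t)=\tfrac12|u|^2-u\cdot\phi(x,t)+h(x,t),\qquad\phi,h\text{ Borel},\quad\sup(|\phi|+|h|)\le M .
\end{equation}
Thus $H=\uH+\frac12|u-\phi|^2$, and $\phi$ is the greedy policy. Outside a null set of $(x,t)$, the function $H^\star$ has this form with bounded coefficients
$\phi^\star=-B^\intercal\nabla J^\star$ and $h^\star$ (Lemma~\ref{l:flow}). Such null sets do not affect $\|\cdot\|$, $\cE$ or $\Gamma$.

From now on $C$ denotes constants that depend only on $n,m,T,\sigma,\lambda,K$. Constants $C_M$ may also depend on $M$.

\begin{theorem}\label{t:stable}
Suppose that A2 holds. Let $0<\eps\le1$, and let $H\in\cQ_M$ satisfy $\cE(H)\le\eps^{3/2}$.
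\begin{romannum}
\item We have $\langle\mu,H\rangle\ge\langle\mu,H^\star\rangle-C\eps$.
\item If also $\langle\mu,H\rangle\le\langle\mu,H^\star\rangle+\eps$, then
\[
\|H-H^\star\|+\|\phi-\phi^\star\|\le C_M\sqrt{\eps\log(e/\eps)} .
\]
\end{romannum}
\end{theorem}

In particular, if $H^\star\in\cQ_M$ and $\Tol\le1$, every solution of \eqref{e:relaxed} in $\cQ_M$ is within distance
$C_M\Tol^{1/3}\sqrt{\log(e/\Tol)}$ of $H^\star$. This is a bound on the unfiltered error, although $H$ may oscillate arbitrarily fast.
The constant in (i) does not depend on $M$. Hence the objective is bounded below on any subclass of $\bigcup_M\cQ_M$,
whether or not the constraint region is bounded.

The proof has three steps. The second term of $\cE$ produces a function $J(x,t)$ with $G^H_t\approx J(x_t,t)$ on training runs.
The affine structure then carries \eqref{e:G} over to inputs that were never applied, with an error of order $\cE(H)/\delta$ after averaging
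over tubes of width $\delta$. Finally, tubes around optimal trajectories have mean excess cost of order $\delta^2$.
The two errors balance at $\delta=\cE(H)^{1/3}$.

\subsection{Finite Data and Measurement Error}\label{s:data}

Let $H^\theta=\frac12|u|^2+\theta^\intercal\psi$, where each of the $d$ components of $\psi$ is affine in $u$ with bounded Borel coefficients.
Put $\Theta:=\{\theta\in\R^d:H^\theta\in\cQ_M\}$.

The data are the states, inputs and filtered costs $\cC$ of $N\ge2$ independent pairs. Each signal $\cC$ is recorded with an error, which may depend
on the data in any way. We assume only that the supremum norms of these errors, averaged over the $2N$ runs, come to at most $\zeta$.
Replacing expectations by sample averages of the recorded signals gives the convex program
\begin{equation}\label{e:empirical}
\min_{\theta\in\Theta}\ \langle\widehat\mu,H^\theta\rangle\quad\text{s.t.}\quad\widehat\cE(H^\theta)\le\Tol .
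\end{equation}

\begin{theorem}\label{t:sample}
Suppose that A2 holds, and let $0<\gamma<1$. There is a constant $C_M$ such that, if
\[
C_M\Bigl[\min_{\theta\in\Theta}\|H^\theta-H^\star\|+\zeta+\frac{d\log N+\log(1/\gamma)}{N}\Bigr]\le\Tol\le1,
\]
then with probability at least $1-\gamma$ the program \eqref{e:empirical} has a solution, and every solution $\hat\theta$ satisfies
\[
\|H^{\hat\theta}-H^\star\|\le C_M\,\Tol^{1/3}\log^{2/3}(e/\Tol).
\]
\end{theorem}

The basis enters only through $d$ and the error in approximating the single function $H^\star$. It need not be smooth, well conditioned, or closed under
a Bellman operator.

A measurable feedback law need not define a closed-loop trajectory, so we smooth it. Fix a smooth, even probability density $\chi$ supported in the
unit ball of $\R^n$, and put $\chi_r(x)=r^{-n}\chi(x/r)$. Convolutions are in $x$ only.

\begin{proposition}\label{t:policy}
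Suppose that A2 holds, $H\in\cQ_M$ and $0<r\le1$. Under the feedback law $u_t=(\chi_r*\phi)(x_t,t)$, with $x_0\sim p$,
\[
\E\bigl[S_0-J^\star(x_0,0)\bigr]\le C_M\bigl(r+r^{-1}\|H-H^\star\|\bigr).
\]
\end{proposition}

With $r=\Tol^{1/6}$, the policy obtained from \eqref{e:empirical} thus has mean excess cost of order $\Tol^{1/6}$, up to a logarithm.

\section{Optimal Control of an Integrator}\label{s:example}

The simplest model already limits what can be proved. Take $n=m=1$, $F=u$, $J_0=0$ and $p(x)=\frac12e^{-|x|}$, with $\pi$ uniform on $\{-1,1\}$.
The state cost is either $q=0$ or
\[
q_\delta(x):=\delta^2\cos(x/\delta),\qquad0<\delta\le1 .
\]
All of these models satisfy A2 with $K=1$. An optimal controller gains an amount of order $\delta^2$ by drifting toward a trough of $q_\delta$ at a speed of order
$\delta$. A training run crosses the troughs at unit speed, and its integrated cost changes only by an amount of order $\delta^3$.

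\begin{proposition}\label{t:sharp}
There are positive constants $\kappa,C,M$, depending only on $T,\sigma,\lambda$, for which the following hold when $\eps,\delta,\zeta>0$ are small enough.
\begin{romannum}
\item For $q=0$ there is $H\in\cQ_M$ with $\cE(H)=0$, $\Gamma(H)\le\eps$ and $\|H-H^\star\|\ge\kappa\sqrt{\eps\log(1/\eps)}$.
\item For $q=q_\delta$, the function $H=\frac12u^2$ satisfies
\[
\cE(H)\le C\delta^3,\qquad\Gamma(H)\le-\kappa\delta^2,\qquad\|H-H^\star\|\ge\kappa\delta .
\]
\item Let $\widehat H$ be any estimator based on the data of Section~\ref{s:data}, with any $N$. For one of these models and some errors of average size at most $\zeta$,
\[
\Prob\bigl\{\|\widehat H-H^\star\|\ge\kappa\zeta^{1/3}\bigr\}\ge\tfrac14 .
\]
\end{romannum}
\end{proposition}

By (i), the dependence on the optimality gap in Theorem~\ref{t:stable} is exact, including the logarithm. By (ii), the exponent $2/3$ for the value of \eqref{e:relaxed}
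and the exponent $1/3$ in the error bound cannot be increased. By (iii), the dependence on $\zeta$ in Theorem~\ref{t:sample} is optimal among all estimators, up to the logarithm.

\section{Conclusions}\label{s:conc}

The Q-ODE inequality determines the cost-to-go. Together with agreement of the filtered totals of two runs, it determines the Q-function. For control-affine models it does so stably, with
exponent $1/3$.

Several questions remain. The exponents are free of dimension, but the constants may grow exponentially with $n$ and $T$. A logarithm separates the upper and lower
bounds in $\Tol$ and $\zeta$. We do not claim that the dependence on $N$, on the approximation error, or the rate in Proposition~\ref{t:policy} is optimal.
Assumption A2 excludes unbounded coefficients and singular costs, and hence the dispatch problem of \cite{LMMK}; for such problems we have only the results of Section~\ref{s:HJB}.
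Finally, the error model is a worst-case one, and independent zero-mean noise may allow better rates.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{t:envelope}]
(i) If $\cB^H\le0$ along a trajectory, then $H_s+\sigma G^H_s\ge0$. Equation \eqref{e:G} gives $\frac{d}{ds}G^H_s\ge-c_s$, and so
\begin{equation}\label{e:GS}
G^H_t\le S_t .
\end{equation}
Hence $\uH(x_t,t)\ge-\sigma S_t$. Now optimize over trajectories with $x_t=x$.

(ii) If $H\le H^\star$, then $G^H_t\ge J^\star(x_t,t)$ by \eqref{e:filters} and \eqref{e:QODE}. Therefore
$\uH(x_t,t)\ge-\sigma J^\star(x_t,t)\ge-\sigma G^H_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
The quantity $J^\star(x_t,t)$ is bounded below, and is at most $S_0$ plus a constant. Also $Q^\star\ge0$ and $\int_0^TQ^\star_t\,dt=S_0-J^\star(x_0,0)$.
Thus $\|H^\star\|<\infty$. Proposition~\ref{t:envelope}(ii) and \eqref{e:QODE} give $\cE(H^\star)=0$.

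For any $H$ with $\|H\|<\infty$, conditioning on the first run of a pair gives
\begin{equation}\label{e:jensen}
\E\bigl|G^H_0-\E[G^H_0\mid x_0]\bigr|\le\cE(H).
\end{equation}
We also have
\begin{equation}\label{e:split}
G^H_0=\int_0^te^{-\sigma s}(c_s-H_s)\,ds+e^{-\sigma t}G^H_t .
\end{equation}
Suppose that $\cE(H)=0$. These two formulas show that $G^H_t$ is $\cF_t$-measurable, up to a null set. Since $\cB^H_s\le0$ for a.e.\ $s$, the bound \eqref{e:GS} holds almost surely.
The event $\{G^H_t\ge J^\star(x_t,t)+\eps\}$ therefore belongs to $\cF_t$ and is disjoint from $\{S_t<J^\star(x_t,t)+\eps\}$, up to null sets.
By Condition~E it has probability zero. By continuity in $t$, almost surely $G^H_t\le J^\star(x_t,t)$ for all $t$, which is \eqref{e:filtered}.

Integration gives $\Gamma(H)\ge0$. If $\Gamma(H)=0$, then $\cH=\cH^\star$ on $[0,T]$ almost surely, and differentiation gives $H_t=H^\star_t$ for a.e.\ $t$.
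\end{proof}

Assumption A2 is in force from here on. We begin with some elementary estimates. For an open-loop input bounded by $C$, let $\Phi_{s,t}$ be the flow of \eqref{e:dyn}
from time $s$ to time $t\ge s$. By the variational equations, $\Phi=\Phi_{s,t}$ and its inverse both satisfy
\begin{equation}\label{e:Phi}
|\Phi(y)-y|+|D\Phi(y)-I|\le C(t-s),\qquad|D^2\Phi(y)|\le C .
\end{equation}
Conditionally on the whole training input, $x_t$ therefore has a density between $p/C$ and $Cp$ whose logarithm is $C$-Lipschitz. Mixtures retain these properties, so
the unconditional density $p_t$ of $x_t$ has them too. Since $u_t\sim\pi$,
\begin{equation}\label{e:equiv}
C^{-1}\|f\|\le\int_0^T\!\!\iint|f(x,u,t)|\,\pi(du)\,p(x)\,dx\,dt\le C\|f\| .
\end{equation}
Integrating $H-H^\star$ against $\pi(du)$ and against $u\,\pi(du)$ then gives, for $H\in\cQ_M$,
\begin{equation}\label{e:coeff}
\|h-h^\star\|+\|\phi-\phi^\star\|\le C\|H-H^\star\| .
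\end{equation}

The proof of Theorem~\ref{t:stable} uses four lemmas. The first collects known facts on the optimal flow (see \cite[Ch.~7]{CS} and \cite{Card}).
We include the argument because $B$ may be degenerate.

\begin{lemma}\label{l:flow}
\leavevmode
\begin{romannum}
\item $J^\star$ is bounded by $C$ and $C$-Lipschitz, and $J^\star(x,t)-C|x|^2$ is concave in $x$. For a.e.\ $(x,t)$ and all $u$, we have
$Q^\star=\frac12|u-\phi^\star|^2$ with $\phi^\star=-B^\intercal\nabla J^\star$.
\item For each $s$ and a.e.\ $z$, there is a unique optimal trajectory $(\xi^{z,s},v^{z,s})$ starting from state $z$ at time $s$. It is Borel in $(z,s)$, and its input satisfies
$|v^{z,s}_t|+|\ddt v^{z,s}_t|\le C$.
\item For $s\le t$ and Borel $f\ge0$,
\[
\int f(\xi^{z,s}_t)\,p_s(z)\,dz\le e^{C(t-s)}\int f(x)\,p_s(x)\,dx .
\]
\end{romannum}
\end{lemma}

\begin{proof}
Since $F$ is affine in $u$, weak $L_2$ convergence of inputs implies uniform convergence of states, and the cost is weakly lower semicontinuous.
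So an optimal $L_2$ input $v$ exists, with state $\xi$. Comparison with the zero input gives $\int|v_t|^2dt\le C$. The first order condition is
\[
v_t=-B(\xi_t,t)^\intercal\vartheta_t,\qquad
-\ddt\vartheta_t=\nabla q(\xi_t,t)+\partial_xF(\xi_t,v_t,t)^\intercal\vartheta_t,\qquad\vartheta_T=\nabla J_0(\xi_T).
\]
Gr\"onwall's inequality bounds $\vartheta$, hence $v$, and hence $\ddt v$.

Thus $J^\star(\cdot,s)$ is the infimum of the open-loop costs $Z_v(\cdot)$ over inputs bounded by $C$, and these functions are bounded in $C^2$.
This gives boundedness, semiconcavity and the Lipschitz bound in $x$. The Lipschitz bound in $t$ follows from the principle of optimality.
At a point where $J^\star$ is differentiable, $Q^\star$ is a non-negative quadratic in $u$ with leading term $\frac12|u|^2$, and it vanishes at the initial value of an optimal input.
This proves (i).

Suppose that $J^\star(\cdot,s)$ is differentiable at $z$, and that $v$ is optimal. Then $Z_v$ touches $J^\star(\cdot,s)$ from above at $z$, so
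$\vartheta_s=\nabla Z_v(z)=\nabla J^\star(z,s)$. The pair $(\xi,\vartheta)$ then solves a locally Lipschitz initial value problem whose data are Borel in $(z,s)$. This proves (ii).

For (iii), put $J^r:=\chi_r*J^\star$ and $\phi^r:=-B^\intercal\nabla J^r$. The field $a+B\phi^r$ is bounded by $C$. Since $D^2J^r\le CI$,
\begin{equation}\label{e:div}
\dv(a+B\phi^r)\ge-\operatorname{tr}(BB^\intercal D^2J^r)-C\ge-C .
\end{equation}
By the change of variables formula and the Lipschitz bound on $\log p_s$, the flow of this field satisfies (iii), uniformly in $r$.
By \eqref{e:chain} and (i), its mean excess cost from $z\sim p_s$ is at most $C\iint|\phi^r-\phi^\star|^2p\,dx\,dt$, which tends to zero with $r$.
Along a subsequence, for a.e.\ $z$, its inputs therefore form a bounded minimizing sequence. Every weak limit point is optimal, and so equals $v^{z,s}$.
The states thus converge to $\xi^{z,s}$. This gives (iii) for bounded continuous $f$, and hence as an inequality between measures.
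\end{proof}

Now fix $H\in\cQ_M$ and write $G=G^H$. The process $(x_t,u_t)$ is Markov. Let $W(x,u,t)$ be the mean of $G_t$ when this process is started from $(x,u)$ at time $t$,
for $u$ in the support of $\pi$. Define
\begin{gather*}
J(x,t):=\int W(x,u,t)\,\pi(du),\qquad w:=W-J,\qquad\bar w(x,t):=\int|w(x,u,t)|\,\pi(du),\\
\alpha:=[\uH+\sigma J]_+,\qquad\beta:=[-\uH-\sigma J]_+ .
\end{gather*}
These functions are Borel and bounded by $C_M$. The constants in the next three lemmas do not depend on $M$.

\begin{lemma}\label{l:J}
$\displaystyle\|w\|+\E\int_0^T|G_t-J(x_t,t)|\,dt+\|\beta\|\le C\,\cE(H)$.
\end{lemma}

\begin{proof}
Let $\cG_1,\cG_2$ be $\sigma$-fields for which $x_0$ is measurable. By \eqref{e:jensen},
\begin{equation}\label{e:twofields}
\E\bigl|\E[G_0\mid\cG_2]-\E[G_0\mid\cG_1]\bigr|\le2\cE(H).
\end{equation}
Let $\tau$ be the first Poisson epoch. Take $\cG_1$ generated by $(x_0,u_0,\tau)$, and $\cG_2$ generated by $(x_0,u_0,\tau,u_\tau)$.
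By \eqref{e:split}, on $\{\tau<T\}$ the difference in \eqref{e:twofields} equals $e^{-\sigma\tau}w(x_\tau,u_\tau,\tau)$.
The law of $(x_\tau,u_\tau,\tau)$ on this event dominates $C^{-1}p(x)\,dx\,\pi(du)\,dt$. Hence $\|w\|\le C\cE(H)$, by \eqref{e:equiv}.

Next take $\cG_1=\cF_t$ and $\cG_2=\cF_T$. This gives $\E|G_t-W(x_t,u_t,t)|\le2e^{\sigma T}\cE(H)$, and the bound on the second term follows.
Finally, $\beta(x_t,t)\le[\cB^H_t]_++\sigma|G_t-J(x_t,t)|$.
\end{proof}

The next lemma applies to inputs that are never used in training. We write $D\rho$ for the gradient in $(x,t)$.

\begin{lemma}\label{l:transfer}
Let $v$ be an input on $[s,T]$ with $|v_t|+|\ddt v_t|\le C$. Let $\rho\ge0$ be a Lipschitz, compactly supported solution of
$\partial_t\rho+\dv(F(x,v_t,t)\rho)=0$ on $\R^n\times[s,T]$. Then
\begin{multline*}
\Bigl|\int(J-J^\star)(x,s)\rho(x,s)\,dx+\int_s^T\!\!\int(H+\sigma J-Q^\star)(x,v_t,t)\,\rho\,dx\,dt\Bigr|\\
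\le C\int\bar w(x,s)\rho(x,s)\,dx+C\int_s^T\!\!\int\bar w\,(\rho+|D\rho|)\,dx\,dt .
\end{multline*}
\end{lemma}

\begin{proof}
Fix $u$ in the support of $\pi$, and let $y$ solve \eqref{e:dyn} with this constant input. Conditioning on the first epoch after $t$ gives
\[
W(y_t,u,t)=e^{-(\sigma+\lambda)(T-t)}J_0(y_T)+\int_t^Te^{-(\sigma+\lambda)(t'-t)}(c-H+\lambda J)(y_{t'},u,t')\,dt' .
\]
So $t\mapsto W(y_t,u,t)$ is Lipschitz, with derivative $H+\sigma J-c+(\sigma+\lambda)w$.

Let $\varphi$ be Lipschitz and compactly supported on $\R^n\times[s,T]$, and put $L_u\varphi:=\partial_t\varphi+\dv(F(x,u,t)\varphi)$.
Along the same flow, $\varphi\det D\Phi_{s,t}$ has time derivative $(L_u\varphi)\det D\Phi_{s,t}$ almost everywhere.
Apply the product rule in $t$, integrate over time and the initial point, and substitute $W=J+w$. The result is
\begin{align}
R_u(\varphi)&:=\int J(x,s)\varphi(x,s)\,dx-\int J_0(x)\varphi(x,T)\,dx\notag\\
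&\qquad+\int_s^T\!\!\int\bigl[J\,L_u\varphi+(H+\sigma J-c)(x,u,t)\,\varphi\bigr]dx\,dt\label{e:R}\\
&=-\int w(x,u,s)\varphi(x,s)\,dx-\int_s^T\!\!\int w(x,u,t)\bigl[L_u\varphi+(\sigma+\lambda)\varphi\bigr]dx\,dt .\label{e:Rw}
\end{align}
No derivative of $W$ across the flow has been used.

Both $F$ and $H-c$ are affine in $u$. Hence \eqref{e:R} has the form $R_u=R^0+\sum_iu^iR^i$, where
\[
R^i(\varphi)=\int_s^T\!\!\int\bigl[J\dv(B_i\varphi)-\phi_i\varphi\bigr]dx\,dt,
\]
$B_i$ is the $i$th column of $B$, and $\phi_i$ is the $i$th component of $\phi$. Take $\varphi_u(x,t):=(1+u\cdot v_t)\rho(x,t)$. Since $\pi$ has mean zero and identity covariance,
\[
\int R_u(\varphi_u)\,\pi(du)=R^0(\rho)+\sum_iR^i(v^i\rho).
\]
The right side is \eqref{e:R} with $\varphi=\rho$ and with $u$ replaced by $v_t$, and there $L_{v_t}\rho=0$.
By \eqref{e:Rw}, its absolute value is at most the right side of the asserted inequality. It remains to subtract the identity
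\[
\int J^\star(x,s)\rho(x,s)\,dx-\int J_0(x)\rho(x,T)\,dx+\int_s^T\!\!\int(Q^\star-c)(x,v_t,t)\,\rho\,dx\,dt=0,
\]
which is \eqref{e:chain} integrated over the trajectories of $v$.
\end{proof}

We apply this to a controller that observes its initial state with an error of size $\delta\in(0,1]$, and then uses the open-loop input that is optimal for the
observed state $z$. With $\Phi_{s,t}$ the flow of $v^{z,s}$, define
\begin{equation}\label{e:rho}
\rho^{z,s}(x,t):=\frac{p_s(y)\,\chi_\delta(y-z)}{\det D\Phi_{s,t}(y)}\quad\text{for }x=\Phi_{s,t}(y),\qquad
\omega(x,t):=\int_0^t\!\!\int\rho^{z,s}(x,t)\,dz\,ds .
\end{equation}
The pair $(v^{z,s},\rho^{z,s})$ satisfies the hypotheses of Lemma~\ref{l:transfer}, and $\int\rho^{z,s}(x,s)\,dz=p_s(x)$.
Let $\nu$ be the measure $p(x)\,dx\,dt$ on $\R^n\times[0,T]$.

\begin{lemma}\label{l:tubes}
The following hold for each $s$.
\begin{romannum}
\item $\int\bigl(\rho^{z,s}+\delta|D\rho^{z,s}|\bigr)(x,t)\,dz\le Cp(x)$ for a.e.\ $(x,t)$ with $t\ge s$.
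\item $\int\!\int_s^T\!\int Q^\star(x,v^{z,s}_t,t)\,\rho^{z,s}(x,t)\,dx\,dt\,dz\le C\delta^2$.
\end{romannum}
Moreover,
\begin{equation}\label{e:holes}
\nu\{\omega<rp\}\le Cr\qquad\text{for all }r\ge\delta .
\end{equation}
\end{lemma}

\begin{proof}
(i) Write $\rho=\rho^{z,s}$, $\xi=\xi^{z,s}$ and $k_\delta(x):=\delta^{-n}\mathbf 1\{|x|\le C\delta\}$.
By \eqref{e:Phi} and the properties of $p_s$, both $\rho$ and $\delta|\nabla\rho|$ are at most $Cp_s(z)k_\delta(x-\xi_t)$.
The continuity equation gives the same bound for $\delta|\partial_t\rho|$. Integrate in $z$, using Lemma~\ref{l:flow}(iii).

(ii) Put $f=J^\star(\cdot,s)$, and let $Z(y)$ be the cost of the input $v^{z,s}$ from state $y$ at time $s$.
Then $Z\ge f$, $Z(z)=f(z)$ and $|D^2Z|\le C$. By \eqref{e:chain}, the integral over $(x,t)$ equals
\begin{align*}
\int(Z-f)(y)\,p_s(y)\chi_\delta(y-z)\,dy&\le Cp(z)\int(Z-f)(z+b)\,\chi_\delta(b)\,db\\
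&\le Cp(z)\int\bigl[2f(z)-f(z+b)-f(z-b)+C\delta^2\bigr]\chi_\delta(b)\,db,
\end{align*}
where the last step uses that $\chi$ is even. For $|b|\le\delta$, a change of variables gives
\[
\int p(z)\bigl[2f(z)-f(z+b)-f(z-b)\bigr]dz=\int\bigl[f(z+b)-f(z)\bigr]\bigl[p(z+b)-p(z)\bigr]dz\le C\delta^2 .
\]
This proves (ii).

For \eqref{e:holes} we sharpen (i). Where $\rho\neq0$, \eqref{e:Phi} gives $|(x-\xi_t)-(y-z)|\le C(t-s)\delta$. Hence
\[
\rho(x,t)\le p_s(z)\bigl[\chi_\delta(x-\xi_t)+C(t-s+\delta)\,k_\delta(x-\xi_t)\bigr].
\]
By Lemma~\ref{l:flow}(iii), the function $\rho_{s,t}:=\int\rho^{z,s}(\cdot,t)\,dz$ is at most $[1+C(t-s+\delta)]\,p_s$.
Both $\rho_{s,t}$ and $p_s$ are probability densities, so
\[
\int[p_s-\rho_{s,t}]_+\,dx=\int[\rho_{s,t}-p_s]_+\,dx\le C(t-s+\delta).
\]
Choose $C_0\ge1$ with $p_s\ge p/C_0$ for all $s$, and put $\ell=2C_0r$. For $t\ge\ell$,
\[
r\int_{\{\omega(\cdot,t)<rp\}}p\,dx\le\int[2rp-\omega(\cdot,t)]_+\,dx\le\int_{t-\ell}^t\int[p_s-\rho_{s,t}]_+\,dx\,ds\le Cr^2 .
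\]
The times $t<\ell$ contribute at most $\ell$ to the measure in \eqref{e:holes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stable}]
Take $\delta=\sqrt\eps$, so that $\cE(H)\le\delta^3$. Put
\[
\Upsilon:=\bigl(\alpha+\tfrac14|\phi-\phi^\star|^2\bigr)^{1/2}.
\]
For a.e.\ $(x,t)$ and every $u$,
\begin{equation}\label{e:coercive}
H+\sigma J-Q^\star=\alpha-\beta+\tfrac12|u-\phi|^2-\tfrac12|u-\phi^\star|^2\ \ge\ \Upsilon^2-\beta-2Q^\star .
\end{equation}
Apply Lemma~\ref{l:transfer} to $(v^{z,s},\rho^{z,s})$, insert \eqref{e:coercive}, and integrate over $z$ and $s$. Lemma~\ref{l:tubes}(i),(ii) and \eqref{e:equiv} give
\[
\E\int_0^T(J-J^\star)(x_s,s)\,ds+\iint\Upsilon^2\omega\,dx\,dt\le C\bigl(\|\beta\|+\delta^2+\delta^{-1}\|w\|\bigr).
\]
By Lemma~\ref{l:J} and \eqref{e:gap}, the first term is at least $-\Gamma(H)-C\delta^3$, and the right side is at most $C\delta^2$. Therefore
\begin{equation}\label{e:key}
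\iint\Upsilon^2\omega\,dx\,dt\le\Gamma(H)+C\eps .
\end{equation}
The left side is non-negative, which proves (i).

Now suppose that $\Gamma(H)\le\eps$. We remove the weight $\omega$ from \eqref{e:key}. By \eqref{e:holes},
\[
\int_{\{\omega\ge\delta p\}}\frac p\omega\,d\nu\le\int_0^{1/\delta}\nu\{\omega<p/y\}\,dy\le T+C\log(1/\delta).
\]
Use the Cauchy--Schwarz inequality on $\{\omega\ge\delta p\}$. On the complement, use $\Upsilon\le C_M$ and \eqref{e:holes}. This gives
\[
\int\Upsilon\,d\nu\le C\sqrt{\eps\log(e/\eps)}+C_M\delta ,
\]
and hence the asserted bound for $\|\Upsilon\|$ and for $\|\phi-\phi^\star\|$.

Finally, let $\Delta_t:=G_t-J^\star(x_t,t)$ on a training run. By \eqref{e:chain} and \eqref{e:G},
\[
\ddt\Delta_t=(H+\sigma J-Q^\star)_t+\sigma\bigl[G_t-J(x_t,t)\bigr],\qquad\Delta_T=0 .
\]
The equality in \eqref{e:coercive} bounds the first term in absolute value by $C_M\Upsilon+\beta$. By Lemma~\ref{l:J},
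\[
\E\int_0^T|\ddt\Delta_t|\,dt\le C_M\|\Upsilon\|+C\cE(H).
\]
Since $H_t-H^\star_t=\ddt\Delta_t-\sigma\Delta_t$, the norm $\|H-H^\star\|$ is at most $1+\sigma T$ times this quantity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sample}]
Put $\eta:=(d\log N+\log(1/\gamma))/N$ and $\widehat\Gamma(H):=\langle\widehat\mu,H-H^\star\rangle$. For one pair without measurement error, let
\[
X(H):=\int_0^T(\cH_t-\cH^\star_t)\,dt,\qquad Y(H):=\int_0^T[\cB^H_t]_+\,dt+|G^H_0-\widetilde G^H_0| .
\]
Their means are $\Gamma(H)$ and $\cE(H)$. Since $\uH=h-\frac12|\phi|^2$, both variables are bounded by $C_M$ on $\cQ_M$, and both are $C_M$-Lipschitz for the norm $\sup(|\phi|+|h|)$. Moreover
\[
\E X(H)^2\le C_M\|H-H^\star\|,\qquad\E Y(H)^2\le C_M\cE(H).
\]
The coefficients of $\{H^\theta:\theta\in\Theta\}$ form a closed ball of radius $M$ in a normed space of dimension at most $d$. This ball has a $1/N$-net with at most $(1+2MN)^d$ points.
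Apply Bernstein's inequality on the net, and extend by the Lipschitz property. Measurement errors change $\widehat\cE$ by at most $C\zeta$ and do not affect $\widehat\Gamma$.
Hence, with probability at least $1-\gamma$, for all $H=H^\theta$ with $\theta\in\Theta$,
\begin{align*}
|\widehat\Gamma(H)-\Gamma(H)|&\le C_M\bigl(\sqrt{\eta\|H-H^\star\|}+\eta\bigr),\\
|\widehat\cE(H)-\cE(H)|&\le\tfrac12\cE(H)+C_M(\eta+\zeta).
\end{align*}
We work on this event. Let $H^\circ$ be a member of the class nearest to $H^\star$. By \eqref{e:coeff} and $\cE(H^\star)=0$,
\[
\cE(H^\circ)+|\Gamma(H^\circ)|\le C_M\|H^\circ-H^\star\| .
\]
If the constant in the hypothesis is large enough, $H^\circ$ is therefore feasible for \eqref{e:empirical}, and $\widehat\Gamma(H^\circ)\le C_M\Tol$. A solution exists by compactness.

Let $H$ be any solution, and put $R:=\|H-H^\star\|$. Feasibility and $\widehat\Gamma(H)\le\widehat\Gamma(H^\circ)$ give
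\[
\cE(H)\le C_M\Tol,\qquad\Gamma(H)\le C_M\bigl(\Tol+\sqrt{R\,\Tol}\bigr).
\]
Apply Theorem~\ref{t:stable} with $\eps=C_M(\Tol^{2/3}+\sqrt{R\,\Tol})$. With $L:=\log(e/\Tol)$, it gives
\[
R^2\le C_ML\bigl(\Tol^{2/3}+\sqrt{R\,\Tol}\bigr).
\]
If $\eps>1$, the same inequality holds because $R\le C_M$. According to which term is larger, either $R\le C_ML^{1/2}\Tol^{1/3}$ or $R\le C_ML^{2/3}\Tol^{1/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:policy}]
Recall $J^r$ and $\phi^r$ from the proof of Lemma~\ref{l:flow}. The commutator
\[
(\chi_r*\phi^\star-\phi^r)(x,t)=\int\chi_r(x-y)\bigl[B(x,t)-B(y,t)\bigr]^\intercal\nabla J^\star(y,t)\,dy
\]
is bounded by $Cr$, and its gradient in $x$ is bounded by $C$. Put $k:=|\nabla\chi_r*(\phi-\phi^\star)|$, where $\nabla\chi_r$ is convolved with each component.
By \eqref{e:div} and \eqref{e:coeff}, the closed-loop field $b:=a+B(\chi_r*\phi)$ satisfies
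\[
|b|\le C_M,\qquad\dv b\ge-C_M-Ck,\qquad\text{with}\quad\int k\,d\nu\le Cr^{-1}\|H-H^\star\| .
\]
Semiconcavity gives $|D^2J^{r'}|\le C-\operatorname{tr}D^2J^{r'}$ for every $r'$. Integration by parts then yields $\int|D^2J^{r'}|\,p\,dx\le C$.
Letting $r'\downarrow0$, we obtain $\int|\nabla J^\star(x+y,t)-\nabla J^\star(x,t)|\,p(x)\,dx\le C|y|$ for $|y|\le1$. Consequently
\[
\int|\chi_r*\phi-\phi^\star|\,d\nu\le C\bigl(r+\|H-H^\star\|\bigr).
\]

The field $b$ is $C^1$ in $x$ with bounded derivative, so its flow consists of diffeomorphisms. Let $\tau$ be the first time at which $\int_0^tk(x_s,s)\,ds$ reaches $1$ in closed loop,
with $\tau=\infty$ if there is none. On $\{t\le\tau\}$ the Jacobian of the flow is at least $1/C_M$. The law of $x_t$, restricted to this event, thus has density at most $C_Mp$. Hence
\[
\Prob\{\tau\le T\}\le\E\int_0^{\tau\wedge T}k(x_t,t)\,dt\le C_M\int k\,d\nu .
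\]
By \eqref{e:chain} and Lemma~\ref{l:flow}(i), the mean excess cost equals
\[
\tfrac12\E\int_0^T|\chi_r*\phi-\phi^\star|^2(x_t,t)\,dt\le C_M\Prob\{\tau\le T\}+C_M\int|\chi_r*\phi-\phi^\star|\,d\nu .
\]
The preceding estimates complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:sharp}]
We use one averaging fact. Since $\int|p_t'|\,dx\le C$, for any bounded $2\pi$-periodic $f$ the mean $\E f(x_t/\delta)$ differs from the average of $f$ over a period by at most $C\delta\sup|f|$.

(i) Here $J^\star=0$ and $H^\star=\frac12u^2$. For small $\eta>0$ put
\[
g(t):=\eta\,\frac{T-t}{t+\eta},\qquad V(x,t):=\eta^2g(t)\bigl[\sin(x/\eta^2)-1\bigr]-\tfrac12\int_t^Tg(s)^2\,ds,
\]
and $H:=\frac12u^2-\sigma V+\partial_tV+u\,\partial_xV$. The functions $g$ and $\eta^2g'$ are bounded uniformly in $\eta$, so $H\in\cQ_M$ for a fixed $M$.
Since $V(\cdot,T)=0$, \eqref{e:G} gives $G^H_t=V(x_t,t)$. Since $g'\le0$, we have $\partial_tV\ge\frac12g^2\ge\frac12(\partial_xV)^2$, and so $\uH\ge-\sigma V$. Thus $\cE(H)=0$.
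By \eqref{e:gap} and \eqref{e:coeff},
\begin{align*}
\Gamma(H)&\le C\eta^2+\tfrac12\int_0^Tt\,g(t)^2\,dt\le C\eta^2\log(1/\eta),\\
\|H-H^\star\|&\ge C^{-1}\int_0^Tg(t)\,\E|\cos(x_t/\eta^2)|\,dt\ge C^{-1}\eta\log(1/\eta).
\end{align*}
Choose $\eta$ so that the bound on $\Gamma(H)$ equals $\eps$.

(ii) Here $\uH=0$ and $G^H_t=\int_t^Te^{-\sigma(s-t)}q_\delta(x_s)\,ds$. Let $\mathcal N$ be the number of epochs in $[0,T]$.
Between epochs the velocity is $\pm1$, so integration by parts on each such interval gives
\begin{equation}\label{e:osc}
\sup_t|G^H_t|\le C\delta^3(1+\mathcal N).
\end{equation}
Hence $\cE(H)\le C\delta^3$.

By scaling, $J^\star(x,t)=\delta^2j(x/\delta,t)$, where $j$ is the cost-to-go for $q_1$. The function $j$ is Lipschitz, and $2\pi$-periodic in its first argument.
Let $t<T$. The zero input gives $j(y,t)\le(T-t)\cos y$. The inequality is strict when $\sin y\neq0$, because a small constant input then does better.
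So $j(\cdot,t)$ has negative mean over a period. It is also not constant, since it equals $-(T-t)$ where $\cos y=-1$ and is larger at $y=0$.
The averaging fact, \eqref{e:gap} and \eqref{e:osc} now give $\Gamma(H)\le-\kappa\delta^2$ for small $\delta$. They also give
$\|\phi^\star\|=\delta\,\E\int_0^T|\partial_yj(x_t/\delta,t)|\,dt\ge\delta/C$. Since $\phi=0$, the last assertion follows from \eqref{e:coeff}.

(iii) Compare the models $q=0$ and $q=q_\delta$. They have the same runs and the same norm $\|\cdot\|$. By (ii), their functions $H^\star$ are at distance at least $\kappa\delta$.
Their signals $\cC$ differ by the process estimated in \eqref{e:osc}.
Choose $\delta$ so that $\zeta=2C(1+\lambda T)\delta^3$, with $C$ as in \eqref{e:osc}. By Markov's inequality, with probability at least $\frac12$ the average size of these differences is at most $\zeta$.
On that event, let the errors in the second model cancel the differences. Use no errors otherwise, and none in the first model.
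On the event, the estimator receives the same data in both models, and its output is at distance at least $\kappa\delta/2$ from one of the two targets.
For one of the models this has probability at least $\frac14$. Decreasing $\kappa$ gives the statement.
\end{proof}

\end{document}
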